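\documentclass[10pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ox}{\otimes}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\ac}{\alpha^*_{\chi}}

\begin{document}

\title{A sharp threshold for zero-error capacity assisted by wiring-closed classes of correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero-error capacity of finite classical channels assisted by an arbitrary class of non-signalling correlations that is closed under wirings and mixtures, but not necessarily under limits. Shannon's fractional packing bound for the confusability graph is a sharp threshold. A class exceeds it for some channel if and only if it achieves a fixed positive fraction of the non-signalling capacity of every channel over which it can communicate at all. The threshold is attained: we construct one class whose capacity equals Shannon's bound for all channels. In this class, as with entanglement, families of residual states that can be distinguished pair by pair can be distinguished jointly, so that property does not imply the Lov\'asz bound. The weaker form of the property introduced by Cubitt, Leung, Matthews and Winter is, contrary to a statement of theirs, compatible with the full non-signalling capacity. Even this weaker form is violated by the set of almost quantum correlations.
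\end{abstract}

\section{Introduction}

How much can be sent over a noisy channel with no chance of error depends on what the sender and receiver share beforehand. With shared randomness, the answer is the Shannon capacity of the confusability graph \cite{shannon}. Entanglement can increase the rate \cite{LMMOR}, but not beyond the bound of Lov\'asz \cite{lovasz,beigi,DSW}. With arbitrary non-signalling correlations, Cubitt, Leung, Matthews and Winter \cite{CLMW} showed that the rate is given by the fractional packing number of the channel hypergraph. It can then be positive even when all inputs are confusable with one another.

To explain this difference without reference to Hilbert spaces, the appendix of \cite{CLMW} introduces a property of classes of correlations, called $\PW$: if the states that Alice's outcomes leave with Bob can be perfectly distinguished two at a time, then a single measurement distinguishes them all. Entanglement has this property and the class of all non-signalling correlations does not. This raises two questions. What can zero-error communication look like for the other classes? And how much of the behaviour of entanglement does $\PW$ account for?

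Related work suggests some answers. For the exclusivity of measurement outcomes, a similar passage from pairs to families \cite{LO} yields the Lov\'asz number once products are considered \cite{cabello,yan}. The same number governs a vector relaxation of entanglement-assisted coding \cite{CMRSSW}, and non-signalling assisted coding over the worst quantum channel with a given graph \cite{DW}. One might therefore expect $\PW$ to enforce the Lov\'asz bound. By analogy with communication complexity \cite{vandam}, one might also expect any correlation that makes a completely confusable channel useful to unlock the whole non-signalling capacity.

We show that both expectations are wrong, and find what holds in their place. We work throughout with classes closed under wirings, the usual consistency requirement on a set of correlations \cite{allcock,BG}. The quantity that separates the two possible kinds of behaviour is Shannon's original upper bound on the capacity of a graph.

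\section{Overview}

All alphabets are finite and logarithms are to base two. For a channel $\mc{N}$ from $X$ to $Y$, let $e_y:=\{x:\mc{N}(y|x)>0\}$. Two inputs are \emph{confusable} if some $e_y$ contains both; in particular, each input is confusable with itself. A \emph{clique} is a set of mutually confusable inputs. The fractional packing numbers of the channel hypergraph and of the clique hypergraph are given by
\begin{align*}
1/\alpha^*(\mc{N})&=\min_p\max_y\, p(e_y),\\
1/\ac(\mc{N})&=\min_p\max_{C\text{ a clique}} p(C),
\end{align*}
where $p$ ranges over distributions on $X$. Both are multiplicative \cite{CLMW}. We call $\log\ac(\mc{N})$ \emph{Shannon's bound}. It depends only on the confusability graph.

A \emph{correlation}, or \emph{box}, is a non-signalling distribution $P(x,y|a,b)$. An \emph{event} of Alice is a pair $s=(a,x)$ with $P(s):=P(x|a)>0$, and likewise for Bob. For a set $S$ of her events, $P(S|a)$ is the probability that input $a$ produces a member of $S$. We write $P(S)$ if all the members have the same input. Events $(a,x)$ and $(b,y)$ are \emph{compatible} if $P(x,y|a,b)>0$. Two events of one party are \emph{distinguishable}, written $s\perp s'$, if the other party has an input none of whose outputs is compatible with both.

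An \emph{$M$-code} for $\mc{N}$ is a correlation $P(x,\hat z|z,y)$, with $z,\hat z\in[M]$, that vanishes whenever $x\in e_y$ and $\hat z\neq z$. The events of a code satisfy
\begin{equation}\label{eq:code}
z\ne z',\ x,x'\text{ confusable}\ \Longrightarrow\ (z,x)\perp(z',x').
\end{equation}
The largest $M$ for which a class $\Omega$ contains an $M$-code is $c_0^\Omega(\mc{N})$, and $C_0^\Omega(\mc{N}):=\lim_n\frac1n\log c_0^\Omega(\mc{N}^{\ox n})$. We write $\SR$, $\SE$ and $\NS$ for shared randomness, shared entanglement and all correlations. It is proved in \cite{CLMW} that
\begin{equation}\label{eq:NS}
c_0^{\NS}(\mc{N})=\lfloor\alpha^*(\mc{N})\rfloor,\qquad C_0^{\NS}(\mc{N})=\log\alpha^*(\mc{N}).
\end{equation}

A \emph{strategy} for one party queries each of the boxes $P_1,\dots,P_m$ once, where $m\geq0$. Both the next box and its input may depend on the outputs seen so far. The resulting tuple of events $(s_1,\dots,s_m)$, indexed by the boxes, is a \emph{transcript}. In a \emph{wiring}, each party's input selects a strategy, and the output is a function of the input and the transcript. A pair of transcripts has probability $\prod_iP_i(s_i,t_i)$. We regard an event of the wired box as the set of transcripts that produce it.

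\begin{definition}
A class of correlations is \emph{wiring-closed} if it contains all wirings and all finite mixtures of its members.
\end{definition}

\begin{definition}
Non-empty sets $S_1,\dots,S_k$ of events of one party form a \emph{separated family} if any two events from different sets are distinguishable. A box \emph{resolves} the family if it extends the given box by one input for the other party, whose output is certainly $i$ conditional on any event in $S_i$.

A class has property $\PW^+$ if every separated family, on either side of any of its members, is resolved by a member of the class. It has property $\PW$ if this holds for families of singletons.
\end{definition}

Property $\PW$ is the one defined in \cite{CLMW}. Entanglement has even $\PW^+$. Indeed, distinguishable events leave residual states with orthogonal supports, so the subspaces spanned by the supports belonging to the different $S_i$ are mutually orthogonal.

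\subsection{Structure of the paper}

In Section~\ref{sec:threshold} we prove the dichotomy at Shannon's bound (Theorem~\ref{thm:threshold}). In Section~\ref{sec:pw} we show that this bound is exactly the largest capacity allowed by $\PW^+$ (Theorem~\ref{thm:shannon}), and that $\PW$ allows every fraction of the non-signalling capacity, including all of it (Theorem~\ref{thm:weak}). In Section~\ref{sec:aq} we show that $\PW$ fails for the almost quantum correlations (Theorem~\ref{thm:aq}). Some open problems follow.

\section{Zero-error capacities for general classes}\label{sec:threshold}

Define the \emph{efficiency} and the \emph{excess} of a class by
\begin{align*}
\gamma(\Omega)&:=\inf_{\mc{N}:\,C_0^\Omega(\mc{N})>0}\frac{C_0^\Omega(\mc{N})}{C_0^{\NS}(\mc{N})},\\
\delta(\Omega)&:=\sup_{\mc{N}:\,|X|\geq2}\frac{C_0^\Omega(\mc{N})-\log\ac(\mc{N})}{\log|X|}.
\end{align*}
The first measures the class on its worst channel and the second on its best. Noiseless channels show that $\delta(\Omega)\geq0$.

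\begin{theorem}\label{thm:threshold}
For every wiring-closed class,
\[
\delta(\Omega)/2\leq\gamma(\Omega)\leq\delta(\Omega).
\]
Thus $\gamma(\Omega)>0$ if and only if $C_0^\Omega$ exceeds Shannon's bound for some channel. Moreover, if $C_0^\Omega$ is positive for one channel whose inputs are all mutually confusable, then it is positive for every channel with $C_0^{\NS}>0$.
\end{theorem}

The proof uses a code for one channel to pick the right entry from the output of a list decoder for any other.

\begin{lemma}\label{lem:transfer}
Let $\Omega$ be wiring-closed. Suppose that it contains an $M$-code for a channel whose input set $X'$ can be partitioned into $k<M$ cliques. Then
\[
C_0^\Omega(\mc{N})\geq\frac{\log(M/k)}{\log(M|X'|)}\,C_0^{\NS}(\mc{N})
\]
for every $\mc{N}$ with $C_0^\Omega(\mc{N})>0$, and for every $\mc{N}$ if $k=1$.
\end{lemma}

\begin{proof}
We may assume $\alpha^*(\mc{N})>1$. Fix $0<R<\log\alpha^*(\mc{N})$. We first recall the list codes of Elias \cite{elias}. Draw $\lfloor2^{nR}\rfloor$ words independently from $p^{\ox n}$, where $p$ is optimal for $\alpha^*(\mc{N})$. The probability that $L+1$ of them can produce a common output is at most
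\[
|Y|^n\bigl(2^R/\alpha^*(\mc{N})\bigr)^{n(L+1)}.
\]
This is less than one for some $L$ independent of $n$. Alice can therefore send at rate $R$ in such a way that Bob obtains at most $L$ candidates, one of which is correct.

The given code has at most $M|X'|$ events $(z,x)$. Call the part of the partition containing $x$ the \emph{label} of the event. By \eqref{eq:code}, events with equal labels and different inputs are distinguishable.

A greedy choice gives sets $\mc{C}_m\subseteq[M]^m$ with minimum Hamming distance at least $L$ and $|\mc{C}_m|\geq M^m/(mM)^L$. Put $\rho:=\log k/\log M<1$ and fix a number of stages $J$, taking $J=1$ if $k=1$. Choose lengths $m_1=m$ and $m_j=\rho^{j-1}m+O(\log m)$ such that $|\mc{C}_{m_{j+1}}|\geq k^{m_j}$.

At stage $1$, Alice encodes her message in $\mc{C}_{m_1}$ and feeds its symbols into $m_1$ copies of the given code. At stage $j+1$, she encodes the string of labels from stage $j$ in $\mc{C}_{m_{j+1}}$ and feeds it into fresh copies. She sends the labels from stage $J$ using an $\Omega$-assisted zero-error code for $\mc{N}$; for $k=1$ there is nothing to send. She also sends the record of all her events using the list code.

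Bob discards the candidate records that do not follow this protocol. He then treats the stages in the order $J,\dots,1$. On reaching stage $j$ he knows its true labels, and he discards the candidates that disagree with them.

Suppose that two survivors have different codewords at stage $j$. He chooses an unused box of this stage at which the codewords differ. The two candidates assign distinguishable events to that box, so he queries it with an input that distinguishes them, and discards the candidates incompatible with the output. Each query removes at least one candidate and never removes the true one. Hence fewer than $L$ boxes have been used at any time, and a suitable unused box always exists. When all survivors agree, Bob knows the codeword of stage $j$. This gives him the labels of stage $j-1$ or, if $j=1$, the message.

The protocol is a wiring. It sends $m\log M-o(m)$ bits with at most
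\[
\frac{m\log(M|X'|)}{(1-\rho)R}+c\,m_J\log k+o(m)
\]
uses of $\mc{N}$, where $c$ does not depend on $m$ or $J$. Now let $m\to\infty$, then $J\to\infty$ if $k>1$, and finally $R\to\log\alpha^*(\mc{N})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\mc{M}$, with inputs $X'$, be a channel for which $C_0^\Omega$ exceeds Shannon's bound. By the greedy covering bound \cite{cover}, the inputs of $\mc{M}^{\ox n}$ can be partitioned into at most $(1+n\ln|X'|)\,\ac(\mc{M})^n$ cliques. Apply Lemma~\ref{lem:transfer} to an optimal code for $\mc{M}^{\ox n}$, which has $M\leq|X'|^n$ by \eqref{eq:NS}. Letting $n\to\infty$ and taking the supremum over $\mc{M}$ gives $\gamma\geq\delta/2$. The last assertion of the theorem is the case $k=1$.

For the other inequality, let $\mc{S}_{N,2}$ map $x\in[N]$ to a random pair containing $x$, and put $\mc{T}_N:=\mc{S}_{N,2}\ox\id_2$. This channel has $2N$ inputs, $\ac=2$ and $\alpha^*=N$. Hence
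\[
1\leq C_0^\Omega(\mc{T}_N)\leq1+\delta\log(2N),
\]
while $C_0^{\NS}(\mc{T}_N)=\log N$. Let $N\to\infty$.
\end{proof}

\section{Pair-wise distinguishability and capacity}\label{sec:pw}

\begin{proposition}\label{prop:upper}
If a wiring-closed class has $\PW^+$, then $c_0^\Omega(\mc{N})$ depends only on the confusability graph, and $C_0^\Omega(\mc{N})\leq\log\ac(\mc{N})$.
\end{proposition}

\begin{proof}
Take an $M$-code and a clique $C$, and let $S_z$ be the set of events $(z,x)$ with $x\in C$. By \eqref{eq:code}, the non-empty $S_z$ form a separated family. Resolving these families for one clique after another gives an $M$-code for the clique hypergraph, and hence for every channel with the same graph. Now use \eqref{eq:NS} and multiplicativity.
\end{proof}

This is the argument in the appendix of \cite{CLMW}, where dependence on the graph alone is asserted for all $\PW$ classes. However, events with the same message need not be distinguishable, so the argument requires $\PW^+$. Theorem~\ref{thm:weak} below shows that the assertion for $\PW$ is false. The results of \cite{CLMW} on entanglement are unaffected.

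\subsection{Constructing classes}

Suppose that a separated family of Alice's events satisfies
\begin{equation}\label{eq:room}
\sum_i\max_aP(S_i|a)<1.
\end{equation}
Choose a distribution $q$ with $q_i>\max_aP(S_i|a)$ for all $i$, and give Bob a new input $b^*$. Conditional on an event in $S_j$, its output is $j$. Conditional on any other event $(a,x)$, its output is $i$ with probability
\[
\frac{q_i-P(S_i|a)}{1-\sum_jP(S_j|a)}>0.
\]
Bob's marginal is $q$ for every $a$, so the extended box is non-signalling. We call it a \emph{standard resolution}. In it, $(b^*,i)$ is incompatible with exactly the events in $\bigcup_{j\neq i}S_j$.

The same formula produces codes. Let $p$ be an input distribution with $p(e_y)<1/M$ for all $y$. Give Alice an output distributed as $p$ for every $z\in[M]$. Define Bob's input $y$ as above, using the sets $S_z=\{z\}\times e_y$ and uniform $q$. In this \emph{standard code}, the events $(z,x)$ and $(y,\hat z)$ are incompatible exactly when $x\in e_y$ and $\hat z\neq z$. In particular, the converse of \eqref{eq:code} holds.

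\begin{lemma}\label{lem:hull}
Let $\mc{F}$ be a family of boxes that contains all wirings of its members. Suppose that no member has two distinguishable events of Bob, and that every separated family of Alice's events with $k\geq2$ is resolved in $\mc{F}$. Then the mixtures of members of $\mc{F}$ form a wiring-closed class with $\PW^+$. If the last hypothesis is assumed only for singletons, the class has $\PW$.
\end{lemma}

\begin{proof}
A wiring is linear in each box, so the class is wiring-closed. Consider a separated family in a mixture. Zero probabilities of the mixture are zero in every component, so the family remains separated when restricted to the events of a component.

If at most one set stays non-empty, add to that component an input with the appropriate constant output; this is a wiring. Otherwise the family is on Alice's side, and it is resolved by hypothesis. The mixture of the extended components resolves the original family.
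\end{proof}

The difficulty is to guarantee \eqref{eq:room} after an arbitrary wiring, in which different inputs of Alice may use the boxes in different orders. A \emph{test} for a box is a random rule that accepts or rejects each set of Alice's events with a common input, and always rejects the empty set. It has \emph{exponent} $\kappa\in(0,1)$ if it accepts every such $S$ with probability at least $P(S)^\kappa$. It then has every larger exponent too.

View a strategy as a tree whose edges are events and whose leaves are transcripts. Given a test for each box, call a subtree \emph{accepted} if it contains the root and, at each of its nodes where a box is queried, the retained outgoing edges form a set accepted by the test of that box.

\begin{lemma}\label{lem:tree}
Let the boxes have independent tests of exponent $\kappa$, and let $S$ be a set of transcripts of one strategy. With probability at least $P(S)^\kappa$, there is an accepted subtree whose leaves all lie in $S$.
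\end{lemma}

\begin{proof}
We use induction on the number of boxes, the case of none being trivial. For an event $s$ of the first query, let $S^s$ be the set of continuations of $s$ that lie in $S$. Let $A$ be the random set of those $s$ for which $S^s$ contains the leaves of an accepted subtree. It is independent of the test of the first box, and it suffices that this test accepts $A$.

Take norms with respect to the weights $P(s)$. Since $1/\kappa\geq1$, Minkowski's inequality and the induction hypothesis give
\begin{align*}
\mathbb{E}\,P(A)^\kappa&=\mathbb{E}\,\|1_A\|_{1/\kappa}\geq\|\mathbb{E}\,1_A\|_{1/\kappa}\\
&\geq\Bigl(\sum_sP(s)P(S^s)\Bigr)^{\kappa}=P(S)^\kappa.\qedhere
\end{align*}
\end{proof}

\subsection{Attaining Shannon's bound}

\begin{theorem}\label{thm:shannon}
There is a wiring-closed class $\Omega_\chi$ with property $\PW^+$ such that, for every channel,
\[
C_0^{\Omega_\chi}(\mc{N})=\log\ac(\mc{N}).
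\]
\end{theorem}

\begin{proof}
Say that a set $K$ of Alice's events \emph{selects} $S$ if $K\cap S\neq\emptyset$ and, for every $r\in K$, there is $s\in S$ with $s\not\perp r$. Clearly $K$ cannot select two sets of a separated family. Say that an event $s$ of Alice \emph{conflicts} with $r$ if either $r$ is an event of Alice with $s\perp r$, or $r$ is an event of Bob incompatible with $s$. Let $\mc{F}$ consist of the boxes with the following two properties.
\begin{itemize}
\item[(a)] There is a random set $K$ such that selection by $K$ is a test of some exponent $\kappa<1$.
\item[(b)] Given any two events, of either party, every input of Alice has an event that conflicts with neither.
\end{itemize}
Let $\Omega_\chi$ consist of the mixtures of members of $\mc{F}$. By (b), no two events of Bob are distinguishable. We verify the other hypotheses of Lemma~\ref{lem:hull} and then exhibit the codes.

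\emph{(1) Wirings.} If transcripts of Alice and Bob are compatible in every box, then the wired events containing them are compatible. If two transcripts of Alice satisfy $s_i\not\perp s_i'$ for all $i$, then wired events containing them are not distinguishable. To see this, follow any strategy of Bob and choose at each box an output compatible with both $s_i$ and $s_i'$.

For (b), choose a transcript in each of the two given wired events. Follow Alice's strategy, choosing at each box an event that conflicts with neither of the two corresponding entries. By the preceding remarks, the wired event reached conflicts with neither of the given ones.

For (a), take the sets $K_i$ of the individual boxes to be independent, with a common exponent. Let $K$ be the set of wired events that contain a transcript in $\prod_iK_i$. By Lemma~\ref{lem:tree}, it is enough to show that $K$ selects $S$ whenever the transcripts of $S$ include the leaves of an accepted subtree.

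Walking down the subtree along edges in the sets $K_i$ shows that $K\cap S\neq\emptyset$. Next let $r\in K$, and fix a transcript $(r_i)\in\prod_iK_i$ contained in it. Walking down along edges $s_i\not\perp r_i$ leads to an event $s\in S$ with $s\not\perp r$. The whole of $(r_i)$ is fixed before this walk begins, so it does not matter whether the two strategies use the boxes in the same order.

\emph{(2) Resolutions.} Let $S_1,\dots,S_k$ be separated, with $k\geq2$, and put $\pi_i:=\max_aP(S_i|a)>0$. Restrict each $S_i$ to a maximising input. At most one of the restricted sets is selected, so $\sum_i\pi_i^\kappa\leq1$. Hence every $\pi_i$ is less than one, $\pi_i<\pi_i^\kappa$, and \eqref{eq:room} holds.

A standard resolution creates no new distinguishable pairs of Alice's events, so it satisfies (a). Any event incompatible with $(b^*,i)$ is distinguishable from every member of $S_i$. Thus in (b) we may replace $(b^*,i)$ by a member of $S_i$, and (b) persists.

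\emph{(3) Codes.} We may assume $\omega:=\ac(\mc{N})>1$. Let $p_0$ be an optimal distribution with minimal support. No point $x$ of the support is confusable with the whole support. Otherwise, conditioning on the complement of $x$ would give every clique probability at most
\[
\frac{1/\omega-p_0(x)}{1-p_0(x)}\leq\frac1\omega,
\]
contradicting minimality.

Let $p:=p_0^{\ox n}$ have support $V$. For $A\subseteq V$, let $\Gamma(A)$ be the set of points of $V$ that are non-confusable with at least one point of $A$. By what was just shown, the probability of being confusable with a given point decreases exponentially in $n$, uniformly over $V$. So for large $n$,
\begin{equation}\label{eq:half}
p(\Gamma(\{x\}))>1/2\quad\text{for all }x\in V.
\end{equation}
A clique of $\mc{N}^{\ox n}$ is contained in a product of cliques. With $M:=\lfloor\omega^n/2\rfloor$, it therefore has probability at most $1/(2M)$. We claim that for large $n$ the standard $M$-code belongs to $\mc{F}$.

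For any input $z$ and any given event, the outputs $x$ such that $(z,x)$ conflicts with that event have total probability less than $1/2$. This gives (b).

For (a), draw $\lambda$ from $p$ and, independently, $c$ uniformly from $[M]$. Put
\[
K:=\bigl([M]\times\{\lambda\}\bigr)\cup\bigl(\{c\}\times\Gamma(\{\lambda\})\bigr).
\]
We check that $K$ selects $S=\{z\}\times A$ if $\lambda\in\Gamma(A)$ and either $\lambda\in A$ or $c=z$. Take $x\in A$ non-confusable with $\lambda$. Then $(z,x)$ is not distinguishable from any event in the first part of $K$. If $\lambda\in A$, then $(z,\lambda)$ lies in $K\cap S$ and is not distinguishable from any event in the second part. If $c=z$, the same is true of $(z,x)$.

Writing $I:=A\setminus\Gamma(A)$, we conclude that $S$ is selected with probability at least
\begin{equation}\label{eq:gain}
p(A)-p(I)+\frac1M\,p\bigl(\Gamma(A)\setminus A\bigr).
\end{equation}
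For $A=V$ this equals one. Now let $\emptyset\neq A\neq V$.

If $I\neq\emptyset$, then $I$ is a clique, so $p(I)\leq1/(2M)$. Also $\Gamma(I)\subseteq\Gamma(A)\setminus A$, and $p(\Gamma(I))>1/2$ by \eqref{eq:half}. If $I=\emptyset$, note that by \eqref{eq:half} any two points of $V$ are non-confusable with a common third point. The graph of non-confusable pairs is thus connected, so $\Gamma(A)\setminus A\neq\emptyset$.

In both cases \eqref{eq:gain} strictly exceeds $p(A)$. As there are finitely many sets $A$, (a) holds for some $\kappa<1$. Hence $C_0^{\Omega_\chi}(\mc{N})\geq\log\omega$, and Proposition~\ref{prop:upper} gives the reverse inequality.
\end{proof}

The splitting of $A$ into $I$ and $A\cap\Gamma(A)$ is borrowed from work on independent sets in categorical graph products, in particular Zhu's proof of the fractional Hedetniemi conjecture \cite{zhang,zhu}.

For the pentagon, $\Omega_\chi$ achieves $\log(5/2)$, while entanglement achieves only $\log\sqrt5$. The class also gives a reversibility theorem for graphs. By \cite{CLMW}, the rate needed to simulate a channel exactly is the same for all classes between $\SR$ and $\NS$, and its infimum over channels with a given hypergraph is $\log\alpha^*$. Its infimum over channels with a given confusability graph is therefore exactly $C_0^{\Omega_\chi}$.

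\subsection{Adding entanglement}

Both $\SE$ and $\Omega_\chi$ have efficiency zero. Used together, they cross the threshold.

\begin{corollary}\label{cor:super}
There is $c>0$ such that the following holds whenever $d$ is divisible by four. The channel $\mc{N}_d:=\mc{S}_{2^d,2}\ox\id_{d^2}$ has
\[
C_0^{\SE}(\mc{N}_d)=C_0^{\Omega_\chi}(\mc{N}_d)=2\log d,
\]
but $C_0^\Omega(\mc{N}_d)\geq cd$ for every wiring-closed class $\Omega$ containing $\SE$ and $\Omega_\chi$. In particular, there is no largest wiring-closed class with $\PW^+$.
\end{corollary}

\begin{proof}
The equalities follow from Proposition~\ref{prop:upper}, since $\ac(\mc{N}_d)=d^2$ and the noiseless factor already carries $2\log d$ bits.

Identify the inputs of $\mc{S}_{2^d,2}$ with $\{\pm1\}^d$. Alice sends $x$ through this channel and uses $\id_{d^2}$ to teleport the state $x/\sqrt d$, as used in the Deutsch--Jozsa protocol of \cite{BCW}. If Bob receives an orthogonal pair, he determines $x$ by a measurement and outputs it. Otherwise he outputs the pair. They have simulated a channel $\mc{M}_d$ in which orthogonal inputs are not confusable.

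Frankl and R\"odl \cite{FR} proved that, for $4\mid d$, a subset of $\{\pm1\}^d$ with no orthogonal pair has at most $2^{(1-c)d}$ elements. Hence $\ac(\mc{M}_d)\geq2^{cd}$. Now use the codes of Theorem~\ref{thm:shannon} over $\mc{M}_d$. For large $d$ the resulting rate exceeds Shannon's bound for $\mc{N}_d$, so $\Omega$ does not have $\PW^+$.
\end{proof}

The Lov\'asz number of $\mc{M}_d$ is at most $d$ \cite{lovasz}. So $\PW^+$ permits a capacity of $cd$ bits for a channel on which entanglement gives at most $\log d$.

\subsection{The weaker property}

\begin{theorem}\label{thm:weak}
For every $\kappa\in(0,1]$ there is a wiring-closed class $\Omega_\kappa$ with property $\PW$ such that $\gamma(\Omega_\kappa)=\kappa$ and
\[
C_0^{\Omega_\kappa}(\mc{N})\geq\kappa\,C_0^{\NS}(\mc{N})
\]
for every channel. In particular, $C_0^{\Omega_1}=C_0^{\NS}$.
\end{theorem}

\begin{proof}
A \emph{response} is a function $f$ from Bob's inputs to his outputs. A set $S$ of Alice's events \emph{fits} $f$ if, for every $b$, some member of $S$ is compatible with $(b,f(b))$. Two sets are \emph{apart} if they fit no common response. Equivalently, Bob has an input none of whose outputs is compatible with members of both. A set is \emph{full} if every event of Bob is compatible with one of its members. It is \emph{thin} if it is a union of sets that are not full and are pairwise apart.

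For $\kappa<1$, let $\mc{F}_\kappa$ consist of the boxes with the following two properties.
\begin{itemize}
\item[(c)] There is a random response $f$ such that fitting $f$ is a test of exponent $\kappa$.
\item[(d)] For no input of Alice is the set of all its events a union of two thin sets.
\end{itemize}
Let $\mc{F}_1$ be the union of this increasing chain, and let $\Omega_\kappa$ consist of the mixtures of members of $\mc{F}_\kappa$. It suffices to treat $\kappa<1$, since the assertions for $\Omega_1$ then follow.

For a given input of Alice, the events incompatible with a given event of Bob form a thin set. By (d), no two events of Bob are distinguishable. We again use Lemma~\ref{lem:hull}.

\emph{(1) Wirings.} Say that a set of transcripts fits a tuple of responses $(f_i)$ if, for every tuple of inputs $(b_i)$, it contains a transcript compatible with $(b_i,f_i(b_i))$ in every box. Call it full if, for every tuple of Bob's events, it contains a transcript compatible with that tuple. Define apart and thin accordingly.

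Running Bob's strategies against $(f_i)$ defines a response $f$ for the wired box. A set of wired events fits $f$ if its transcripts fit $(f_i)$, and it is full if its set of transcripts is full. The leaves of an accepted subtree fit $(f_i)$, as one sees by walking down it. Lemma~\ref{lem:tree} therefore gives (c).

The transcripts of a thin set of wired events form a thin set. For (d), we show by induction that two thin sets of transcripts of a strategy cannot cover all its transcripts. With no boxes, only the empty set is thin.

In general, let $\bigcup_jS_j$ be a decomposition of a thin set. Let $A_j$ be the set of events $s$ of the first query for which the set of continuations $S_j^s$ is full. If $A_j$ were full, then $S_j$ would be full. If $A_j$ and $A_l$ fitted a common response, then $S_j$ and $S_l$ would fit a common tuple, obtained by choosing on the other boxes any responses whose outputs have positive probability. Hence $\bigcup_jA_j$ is thin.

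For $s$ outside this union, the sets $S_j^s$ are not full. They are pairwise apart, because a tuple fitted by two of them could be extended by a response fitted by $\{s\}$. Given two thin sets, (d) for the first box thus supplies an $s$ at which both sets of continuations are thin, and the induction hypothesis applies.

\emph{(2) Resolutions.} Let $Q=\{s_1,\dots,s_k\}$ consist of pairwise distinguishable events, with $k\geq2$. At most one $\{s_i\}$ fits $f$, so
\begin{equation}\label{eq:kappa}
\sum_iP(s_i)^\kappa\leq1.
\end{equation}
As before this implies \eqref{eq:room}, and we take a standard resolution. Every event outside $Q$ is compatible with every output of $b^*$.

Extend $f$ by $f(b^*)=i$ if $\{s_i\}$ fits $f$, and arbitrarily if none does. A set $S\not\subseteq Q$ fits the extension if and only if it fits $f$. A set $S\subseteq Q$ with a common input fits the extension with probability at least $\sum_{s\in S}P(s)^\kappa\geq P(S)^\kappa$. This proves (c).

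For (d), take a decomposition of a thin set of the extended box, and split the parts contained in $Q$ into singletons. In the original box, these singletons are pairwise apart and not full. The new input does not affect whether a part not contained in $Q$ is full, or whether it is apart from another part. So the set was already thin in the original box.

\emph{(3) Codes.} Suppose $\alpha^*(\mc{N})>1$, and take $n$ so large that $\epsilon:=\alpha^*(\mc{N})^{-n}<1/2$. Form the standard code for $\mc{N}^{\ox n}$ with $M=\lfloor\epsilon^{-\kappa}\rfloor$, using a distribution $p$ with $p(e_y)\leq\epsilon$ for all $y$. Let $f$ be a uniformly random constant in $[M]$.

If $A$ lies in no $e_y$, then $\{z\}\times A$ fits every response and is full. Any other non-empty $\{z\}\times A$ fits the constant $z$, which has probability $1/M\geq p(A)^\kappa$. This gives (c). Moreover, two non-empty sets with the same input are never apart. A thin set of events of one input therefore has probability at most $\epsilon<1/2$, which gives (d). Letting $n\to\infty$ proves the lower bound on the capacity.

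\emph{(4) Efficiency.} Consider an $M$-code for $\mc{T}_N^{\ox n}$ in $\Omega_\kappa$. Every component of the mixture is an $M$-code, so we may assume that it lies in $\mc{F}_\kappa$. For each $z$, choose an event $(z,x_z)$ of probability at least $(2N)^{-n}$.

The inputs of the channel are partitioned into $2^n$ cliques. By \eqref{eq:code} and \eqref{eq:kappa}, each clique contains $x_z$ for at most $(2N)^{\kappa n}$ messages. Hence $C_0^{\Omega_\kappa}(\mc{T}_N)\leq1+\kappa\log(2N)$, and letting $N\to\infty$ gives $\gamma(\Omega_\kappa)\leq\kappa$.
\end{proof}

For $N\geq3$, each $\Omega_\kappa$ gives positive capacity to $\mc{S}_{N,2}$, which has the same confusability graph as a constant channel. Thus $\PW$ does not make the capacity a function of the graph. The theorem also shows that crossing the threshold need not yield the whole non-signalling capacity, or any fraction of it fixed in advance.

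\section{Almost quantum correlations}\label{sec:aq}

A box is \emph{almost quantum} \cite{AQ} if there are a unit vector $\psi$ and projective measurements $\{E^a_x\}$ and $\{F^b_y\}$ on one Hilbert space such that
\[
E^a_xF^b_y\psi=F^b_yE^a_x\psi,\qquad P(x,y|a,b)=\langle\psi,E^a_xF^b_y\psi\rangle.
\]
This class is larger than $\SE$, yet it satisfies several of the principles proposed to single out quantum correlations \cite{AQ}. Gonda \emph{et al.} \cite{gonda} showed that it conflicts with Specker's principle, which concerns the sharp measurements of an underlying theory. The next result is in the same spirit, but $\PW$ refers only to bipartite correlations. The construction uses the pentagon inequality of \cite{KCBS}.

\begin{theorem}\label{thm:aq}
The class of almost quantum correlations does not have property $\PW$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the collection of the eleven independent sets of the $5$-cycle, with uniform measure $p$. Let $b_i(\lambda)$ be the indicator of $i\in\lambda$, and let $W$ be the span of $1,b_1,\dots,b_5$ in $\mathbb{R}^\Lambda$. Define a signed measure $\mu$ by giving mass $0.15$ to the empty set, $-0.08$ to each singleton and $0.25$ to each pair. Then
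\begin{gather*}
\mu(1)=1,\qquad\mu(b_i)=0.42,\\
\mu(b_ib_{i+1})=0,\qquad\mu(b_ib_{i+2})=0.25.
\end{gather*}
The circulant matrix $\mu(b_ib_j)-\mu(b_i)\mu(b_j)$ has eigenvalues $0.038$ and $0.42+0.5\cos(4\pi l/5)$ for $l=1,\dots,4$. All are positive, so $\mu(w^2)>0$ for every non-zero $w\in W$. For small $\epsilon>0$, the form
\[
\langle(f,w),(f',w')\rangle:=p(ff')+\epsilon\mu(fw'+wf'+ww')
\]
is therefore an inner product on $\mathbb{R}^\Lambda\oplus W$. Put $\psi:=(1,0)$.

Alice has two inputs. The first is any projective measurement $\{E_\lambda\}$ with $E_\lambda(f,0)=(1_{\{\lambda\}}f,0)$. The second is $\{E,1-E\}$, where $E$ projects onto $0\oplus W$. For $w\in W$ the vector $(w,-w)$ is orthogonal to that subspace, so $E(w,0)=(0,w)$.

Bob has five inputs $\{F_i,1-F_i\}$. Here $F_i$ projects onto the space of vectors $(b_if,cb_i)$, with $f\in\mathbb{R}^\Lambda$ and $c\in\mathbb{R}$. This space is orthogonal to the one obtained by replacing $b_i$ with $1-b_i$, so $F_i(f,c)=(b_if,cb_i)$ for constant $c$. It follows that
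\begin{align*}
E_\lambda F_i\psi&=(1_{\{\lambda\}}b_i,0)=F_iE_\lambda\psi,\\
EF_i\psi&=(0,b_i)=F_iE\psi.
\end{align*}
We have defined an almost quantum box. If Alice obtains $\lambda$, then Bob's input $i$ returns $b_i(\lambda)$, so these eleven events are pairwise distinguishable. The outcome $E$ has probability $\epsilon$, and it occurs jointly with $F_i$ with probability $0.42\,\epsilon$.

Suppose that an almost quantum box resolves the eleven events. Take any realisation of it, reusing the notation above and writing $\{F^*_\lambda\}$ for Bob's new measurement. If two projectors $A$ and $B$ of different parties always give equal outcomes, then expanding the square shows that $\|A\psi-B\psi\|^2=0$. Hence $F^*_\lambda\psi=E_\lambda\psi$ and $F_i\psi=\sum_{\lambda\ni i}E_\lambda\psi$, and so
\[
\sum_iF_i\psi=\sum_\lambda|\lambda|\,F^*_\lambda\psi.
\]
Take the inner product with $E\psi$. The left side gives $2.1\,\epsilon$. On the right, the numbers $\langle E\psi,F^*_\lambda\psi\rangle$ are probabilities with sum $\epsilon$, and $|\lambda|\leq2$. So the right side gives at most $2\epsilon$, a contradiction.
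\end{proof}

\section{Conclusion}

Wiring-closed classes of correlations are of two kinds. Those of the first kind satisfy
\[
C_0^{\SR}(\mc{N})\leq C_0^\Omega(\mc{N})\leq\log\ac(\mc{N})
\]
for all channels. They include every class with $\PW^+$, and one such class always attains the upper bound. Those of the second kind satisfy
\[
\gamma\log\alpha^*(\mc{N})\leq C_0^\Omega(\mc{N})\leq\log\alpha^*(\mc{N})
\]
with a constant $\gamma>0$, whenever $C_0^\Omega(\mc{N})>0$. Every efficiency in $(0,1]$ occurs, even for classes with $\PW$.

Two limitations of the constructions suggest further questions. First, our classes are not closed under limits. They contain every box with strictly positive entries, since such a box satisfies (a)--(d) trivially. We do not know whether Theorem~\ref{thm:shannon} holds for a topologically closed class.

Second, by Corollary~\ref{cor:super}, $\Omega_\chi$ cannot be combined with entanglement without losing $\PW^+$. It remains open whether every wiring-closed class that has $\PW^+$ \emph{and} contains $\SE$ obeys the Lov\'asz bound. We also do not know whether the factor of two in Theorem~\ref{thm:threshold} is needed.

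\end{document}
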